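\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\db}{\bar\partial}
\newcommand{\dA}{\,d^2z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Perturbation Theory in the Isospectral Tangent Space\\ and the Distance to Derogatory Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbation bounds for eigenvalues and eigenvectors are usually governed by a spectral gap. Hrobat and Nakatsukasa recently obtained second order bounds for perturbations $E=AB-BA$, which are tangent to the manifold of matrices similar to $A\in\C^{n\times n}$. Their non-asymptotic bounds degenerate as $A$ approaches a defective matrix. We show that for every nonderogatory $A$, defective or not, the role of the gap is played by the distance $\delta$ from $A$ to the derogatory matrices. Let $\|A\|=1$ and $m=\max\{2,\lfloor n/2\rfloor\}$. First, the best constant $K$ such that $B$ can always be chosen with $\|B\|_F\le K\|E\|_F$ satisfies
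\[
(2\delta)^{-1}\le K\le\min\{20n\,\delta^{-2+1/m},\ 60\,\delta^{-4}\}.
\]
Second, for arbitrary perturbations with $\|E\|_F\le\delta^{2-1/m}/(24n^{3/2})$, we bound the error in the linearization of the characteristic polynomial in the norm induced by the linearization itself. This describes which whole spectra can be reached by a small perturbation. In both results the exponent $2-1/m$ is optimal for every $n\ge4$. We also prove a sharp quadratic Bauer--Fike theorem for tangent perturbations of arbitrary matrices. Finally, we show that for derogatory matrices $K$ admits no polynomial bound in terms of $n$ and the inverse distance to matrices with an orbit of lower dimension.
\end{abstract}

\section{Introduction}

How far the eigenvalues of a matrix $A\in\C^{n\times n}$ move under a perturbation $E$ depends on the direction of $E$ as well as on its size. If $A$ is Hermitian and block diagonal and $E$ is Hermitian and block off-diagonal, Li and Li \cite{LL} bound the displacement by $\|E\|^2$ divided by a spectral gap. Hrobat and Nakatsukasa \cite{HN} trace this effect to the fact that such an $E$ is a commutator,
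\[
E=AB-BA,
\]
and is therefore tangent to the manifold of matrices similar to $A$. They extend the quadratic bound to tangent perturbations of matrices with simple eigenvalues, and they show that $B$ describes the motion of the eigenvectors. For a single Jordan block, they show that the eigenvalues move asymptotically by $\mathcal O(\|E\|^{2/n})$.

For $A=XDX^{-1}$ with $D$ diagonal, the non-asymptotic bounds of \cite{HN} require $\kappa_2(X)\|E\|$ to be small compared with the gap. This can be very restrictive. Consider
\[
A=\begin{bmatrix}0&1\\ \varepsilon&0\end{bmatrix},\qquad 0<\varepsilon\ll1 .
\]
The gap is $2\sqrt\varepsilon$ and $\kappa_2(X)$ is at least of order $\varepsilon^{-1/2}$, so only perturbations of size $\mathcal O(\varepsilon)$ are covered. Yet neither the tangent space nor the equation $AB-BA=E$ degenerates as $\varepsilon\to0$. This raises a basic question: what replaces the spectral gap for a non-normal matrix, and how large must $B$ be?

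In this work we answer the question for all \emph{nonderogatory} matrices, that is, those with one Jordan block for each eigenvalue. The relevant quantity is the distance $\delta$, in the spectral norm, from $A$ to the derogatory matrices. In the example, $\delta=1$. Let $K(A)$ be the smallest constant such that every tangent $E$ can be written as $AB-BA$ with $\|B\|_F\le K(A)\|E\|_F$. With $m=\max\{2,\lfloor n/2\rfloor\}$, our first main result is
\begin{equation}\label{eq:intro1}
\frac1{2\delta}\le K(A)\le
\min\left\{\frac{20n\|A\|^{1-1/m}}{\delta^{2-1/m}},\ \frac{60\|A\|^3}{\delta^4}\right\}.
\end{equation}
Thus, at a nonderogatory matrix, the commutator equation is ill conditioned if and only if a derogatory matrix is nearby, and this equivalence is polynomial and uniform in the dimension. The exponent $2-1/m$ is optimal for every $n\ge4$. The proof gives an explicit formula for $B$ which uses no eigenvectors.

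Our second main result concerns arbitrary perturbations of a nonderogatory $A$. Let $p_A$ be the characteristic polynomial, let $L_A$ be the derivative of $X\mapsto p_X$ at $A$, and put $\|h\|_A=\min\{\|N\|_F:L_AN=h\}$. We show that
\begin{equation}\label{eq:intro2}
\|p_{A+E}-p_A-L_AE\|_A\le\Gamma\|E\|_F^2\qquad\text{if }\|E\|_F\le1/\Gamma,
\end{equation}
where $\Gamma\le24n^{3/2}\|A\|^{1-1/m}\delta^{-2+1/m}$. The exponent is again optimal for $n\ge4$. Consequently, for $\varepsilon\le1/\Gamma$, the set of characteristic polynomials of all $A+E$ with $\|E\|_F\le\varepsilon$ lies between two concentric ellipsoids with radii $\varepsilon(1\pm\Gamma\varepsilon)$. In this form, first order perturbation theory for the whole spectrum remains accurate when eigenvalues collide.

Two further results complete the picture. For any $A$ and any tangent $E$, the product of the two smallest singular values of $zI-A$ is at most $(n-1)\|E\|^2$ at each eigenvalue $z$ of $A+E$. This makes the exponent $2/n$ of \cite{HN} non-asymptotic and valid for every Jordan structure. On the other hand, \eqref{eq:intro1} has no analogue for derogatory matrices. For $n=6,10,14,\dots$ we construct $A$ with $\|A\|=1$ and $K(A)\ge2^{(n-2)/4}$ whose distance from every matrix with an orbit of lower dimension is at least $1/n$.

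Relations between condition numbers and distances to ill-posed problems were studied systematically by Demmel \cite{Dem87}. The lower bound in \eqref{eq:intro1} is the matrix version of a bound of Edelman, Elmroth and K\aa gstr\"om \cite{EEK} for pencils. The new part is the converse. Its closest antecedent is the comparison, by Varah \cite{Var} and Demmel \cite{Dem83}, between the separation of two matrices and their distance $\operatorname{sep}_\lambda$ from sharing an eigenvalue; see also \cite{Mit}. There the Sylvester equation is nonsingular, and Rosenblum's integral \cite{Ros} over a contour separating the two spectra gives a bound of order $\operatorname{sep}_\lambda^{-2}$. The equation $AB-BA=E$ is singular, and no such contour exists.

Local results with constants depending on $A$ are also known. Nearby similar matrices are related by a similarity close to the identity \cite{GR,Rod}. Bovdi, Salim and Sergeichuk \cite{BSS} give a radius for Arnold's normal form \cite{Arn}, expressed through the norms of solutions of commutator equations. The splitting of defective eigenvalues is described asymptotically by Lidskii's theory \cite{MBO}, the map $L_A$ is studied at companion matrices in \cite{EM}, and the distance to a problem with prescribed eigenvalues is expressed as a singular value optimization problem in \cite{KMNT}. We are not aware of earlier bounds for $K(A)$ or $\Gamma$ that are polynomial in $n$ and $1/\delta$.

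Our proofs replace the contour by an area integral of the $\db$ derivative of a regularized resolvent. The idea of using $\db$ in this way comes from the Dyn'kin--Helffer--Sj\"ostrand functional calculus \cite{HS} and from H\"ormander's approach to the corona theorem \cite{Hor}. The simplicity of the smallest singular value near a nonderogatory eigenvalue, on which we rely throughout, is also used in \cite{BLO}.

Section~\ref{sec:tangent} describes the tangent space and defines the gap. In Section~\ref{sec:bounds} we prove \eqref{eq:intro1} and the bounds for eigenvectors and eigenvalues. Section~\ref{sec:generic} treats generic perturbations and proves \eqref{eq:intro2}. In Section~\ref{sec:jordan} we use Jordan blocks to show that the exponent is optimal, and Section~\ref{sec:derog} contains the derogatory counterexample.

\section{Description of the tangent space and of the gap}\label{sec:tangent}

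Throughout, $n\ge2$, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Lambda(A)$ is the spectrum. We write
\[
M(z)=zI-A,\qquad R(z)=M(z)^{-1},\qquad p_A(z)=\det M(z).
\]
The singular values of $M(z)$ are listed in \emph{increasing} order, $s_1(z)\le\dots\le s_n(z)$, and orthonormal singular vectors are chosen with $Mv_j=s_ju_j$. We usually omit $z$, and we set $u=u_1$, $v=v_1$. For $z\notin\Lambda(A)$,
\begin{equation}\label{eq:split}
R=\frac{vu^*}{s_1}+\widehat R,\qquad
\widehat R=\sum_{j\ge2}\frac{v_ju_j^*}{s_j},\qquad
\|\widehat R\|=\frac1{s_2},\qquad \|\widehat R\|_F\le\frac{\sqrt{n-1}}{s_2}.
\end{equation}

The tangent space $\T_A$ is the range of the map $\operatorname{ad}_A:B\mapsto AB-BA$. For nonscalar $A$, the constant $K(A)$ is the reciprocal of the smallest nonzero singular value of this map. Since $R$ commutes with $A$,
\begin{equation}\label{eq:trace}
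\tr(RE)=0,\quad\text{that is,}\quad \frac{u^*Ev}{s_1}=-\tr(\widehat RE),
\qquad E\in\T_A,\ z\notin\Lambda(A).
\end{equation}

We recall a classical formula \cite[Ch.~VIII]{Gan}. If $A$ and $A'$ have Jordan blocks of sizes $n_i(\lambda)$ and $n_j'(\lambda)$ at $\lambda$, then
\begin{equation}\label{eq:frob}
\dim\{X:AX=XA'\}=\sum_\lambda\sum_{i,j}\min\{n_i(\lambda),n'_j(\lambda)\}.
\end{equation}
If $A$ is nonderogatory, the kernel of $\operatorname{ad}_A$ therefore has dimension $n$ and consists of the polynomials in $A$. Otherwise its dimension exceeds $n$.

A matrix is derogatory exactly when $s_2(z)=0$ for some $z$. By the Eckart--Young theorem, the distance from $A$ to the derogatory matrices is
\[
\delta=\delta(A)=\min_{z\in\C}s_2(z).
\]
In particular, $\delta\le s_2(0)\le\|A\|$.

\begin{definition}\label{def:g}
Let $A$ be nonderogatory and $m=\max\{2,\lfloor n/2\rfloor\}$. Define $r>0$ by $\pi r^2=\area\{z:s_1(z)<2\delta\}$. The \emph{effective gap} of $A$ is
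\[
g=\frac{\delta^2}{\min\{r,\ 8\,\delta^{1/m}\|A\|^{1-1/m}\}} .
\]
\end{definition}

The set defining $r$ contains a disc of radius $2\delta$ and lies in a disc of radius $\|A\|+2\delta$. Hence
\begin{equation}\label{eq:g}
\frac{\delta^2}{3\|A\|}\le g\le\frac\delta2 .
\end{equation}
To compare $g$ with the usual gap, suppose that $A=XDX^{-1}$ has simple eigenvalues with minimal distance $\eta$, and let $\kappa=\kappa_2(X)$. Then $\delta\ge\eta/(2\kappa)$, and $r\le2\sqrt n\,\kappa\delta$ by the Bauer--Fike theorem. Thus $g\ge\eta/(4\sqrt n\,\kappa^2)$. Unlike this lower bound, $g$ stays bounded away from zero near every nonderogatory matrix.

\section{Bounds for $B$, eigenvectors and eigenvalues}\label{sec:bounds}

\subsection{Preliminary computations}

In this subsection $A$ is nonderogatory. We write $\db=\partial/\partial\bar z$, and $d^2z$ denotes the area element. We use Green's formula
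\begin{equation}\label{eq:green}
\int_{\mathbb D}\db\Psi\dA=\frac1{2i}\oint_{\partial\mathbb D}\Psi\,dz
\end{equation}
on discs $\mathbb D$. It remains valid if $\Psi$ is $C^1$ except at finitely many interior points, provided that $\Psi$ and $\db\Psi$ are bounded. Indeed, the integrals over small circles around these points tend to zero.

Let $\Omega=\{z:s_1(z)<\delta\}$. This set contains $\Lambda(A)$ and lies in the disc $|z|<2\|A\|$. On $\Omega$ we have $s_1<\delta\le s_2$, so the matrices $uu^*$, $vv^*$ and $vu^*$ are uniquely defined and continuous on $\Omega\setminus\Lambda(A)$. Put
\[
\chi(x)=1-(1-x/\delta^2)_+^2,\qquad f(x)=\chi(x)/x,\qquad f(0)=2/\delta^2,
\]
where $y_+=\max\{y,0\}$. Both functions are $C^1$ on $\R$. Define
\[
G(z)=f(M^*M)M^*,\qquad H(z)=\db G(z),\qquad q(z)=(1-s_1^2/\delta^2)_+ .
\]
By the Daleckii--Krein theorem \cite[Thm.~V.3.3]{Bha}, a $C^1$ function induces a $C^1$ map on Hermitian matrices. In an eigenbasis, the derivative of this map is entrywise multiplication by the first divided differences of the function. In particular, $G$ is $C^1$ on $\C$. Moreover,
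\begin{equation}\label{eq:GM}
GM=\chi(M^*M)=I-q^2vv^*,\qquad MG=I-q^2uu^*,\qquad G=R\ \text{ outside }\Omega .
\end{equation}

\begin{lemma}\label{lem:H}
The function $H$ vanishes outside $\Omega$ and has the following properties.
\begin{enumerate}
\item[(i)] $(I-vv^*)H(I-uu^*)=0$ on $\Omega\setminus\Lambda(A)$.
\item[(ii)] $\int H\dA=\pi I$.
\item[(iii)] $\int\|H\|_F^2\dA\le2\pi n/\delta^2$.
\end{enumerate}
Furthermore, $n\le8\|A\|^2/\delta^2$.
\end{lemma}

\begin{proof}
Let $z\notin\Lambda(A)$ and let $w_{jk}=\chi[s_j^2,s_k^2]$ be the divided differences. Since $\db M=0$ and $\db(M^*M)=M$, differentiating $GM=\chi(M^*M)$ gives $v_j^*HMv_k=w_{jk}\,v_j^*Mv_k$. Dividing by $s_k$, we get
\[
v_j^*Hu_k=w_{jk}\,v_j^*u_k .
\]
We have $w_{jk}=0$ whenever $s_j,s_k\ge\delta$. This proves (i) and shows that $H=0$ outside $\Omega$. Property (ii) follows from \eqref{eq:green} on a large disc, since $\oint R\,dz=2\pi iI$.

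Since $0\le\chi'\le2/\delta^2$ on $[0,\infty)$, we have $0\le w_{jk}\le2/\delta^2$. Therefore
\[
\tr H=\sum_{j,k}w_{jk}|v_j^*u_k|^2,\qquad
\|H\|_F^2=\sum_{j,k}w_{jk}^2|v_j^*u_k|^2\le\frac2{\delta^2}\tr H,
\]
and (iii) follows from (ii).

Finally, on $\Omega$ and for $k\ge2$ we have $w_{1k}=w_{k1}=q^2/(s_k^2-s_1^2)\le q/\delta^2\le1/\delta^2$. Hence
\[
\tr H\le\frac2{\delta^2}|v^*u|^2+\frac2{\delta^2}(1-|v^*u|^2)=\frac2{\delta^2}.
\]
Integrating over $\Omega$ gives $\pi n\le2\area(\Omega)/\delta^2\le8\pi\|A\|^2/\delta^2$.
\end{proof}

The optimal exponent comes from the next lemma, which says that $s_2$ can be small only on a small set.

\begin{lemma}\label{lem:area}
For every $s>0$,
\[
\area\{z\in\Omega:s_2(z)\le s\}\le25\pi\,s^{2/m}\|A\|^{2-2/m}.
\]
\end{lemma}

\begin{proof}
It suffices to bound the area of the compact set $\Sigma=\{z:|z|\le2\|A\|,\ s_2(z)\le s\}$, which we may assume to be infinite. Choose $z_0,\dots,z_m\in\Sigma$ maximizing $\prod_{i<j}|z_i-z_j|$. For each $j$ there is a two-dimensional subspace $V_j$ on which $\|(A-z_jI)x\|\le s\|x\|$. Since $2(m+1)>n$, there are $x_j\in V_j$, not all zero, with $\sum_jx_j=0$. After renumbering and scaling, we may assume that $\|x_j\|\le\|x_0\|=1$ for all $j$.

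Let $P(z)=\prod_{j=1}^m(z-z_j)$. The number $\ell=4\|A\|$ bounds all $\|A-z_jI\|$ and all $|z_i-z_j|$. Thus $\|P(A)x_j\|\le s\ell^{m-1}$ for $j\ge1$. The telescoping identity
\[
P(A)-P(z_0)I=\sum_{j=1}^m\ \prod_{1\le i<j}(z_0-z_i)\prod_{j<i\le m}(A-z_iI)\ (A-z_0I)
\]
gives $\|P(A)x_0-P(z_0)x_0\|\le ms\ell^{m-1}$. Since $P(A)x_0=-\sum_{j\ge1}P(A)x_j$, we obtain
\[
|P(z_0)|\le2ms\ell^{m-1}\le5^ms\|A\|^{m-1}.
\]
By the choice of the points, $|P(z)|\le|P(z_0)|$ on $\Sigma$. To conclude, we use P\'olya's inequality \cite[\S\S5.2--5.3]{Ran}: for a monic polynomial $P$ of degree $m$, the set $\{|P|\le c\}$ has area at most $\pi c^{2/m}$.
\end{proof}

Both main theorems will be reduced to the integral
\[
\cI(A)=\frac1\pi\int\frac{\|H(z)\|_F}{s_2(z)}\dA .
\]

\begin{lemma}\label{lem:I}
Let $g$ be the effective gap of $A$. Then $\cI(A)\le\sqrt{2n}/g$. Moreover, every $X$ with $\|X-A\|\le\delta/10$ is nonderogatory and satisfies $\cI(X)\le\frac54\sqrt{2n}/g$.
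\end{lemma}

\begin{proof}
Since $s_2\ge\delta$, we have $\int_\Omega s_2^{-2}\dA\le\area(\Omega)/\delta^2$. By Lemma~\ref{lem:area} and $m\ge2$, we also have
\[
\int_\Omega s_2^{-2}\dA=\int_\delta^\infty\frac{2}{s^3}\area\{z\in\Omega:s_2(z)\le s\}\,ds
\le50\pi\,\delta^{2/m-2}\|A\|^{2-2/m}.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:H}(iii) give
\begin{equation}\label{eq:I}
\cI(A)\le\frac{\sqrt{2n}}{\delta^2}\min\Big\{\sqrt{\area(\Omega)/\pi},\ \sqrt{50}\,\delta^{1/m}\|A\|^{1-1/m}\Big\}\le\frac{\sqrt{2n}}g .
\end{equation}
If $\|X-A\|\le\delta/10$, then $0.9\delta\le\delta(X)\le1.1\delta$ and $\|X\|\le1.1\|A\|$. Also, the set $\Omega$ associated with $X$ lies in $\{z:s_1(z)<2\delta\}$, where $s_1$ and $\delta$ refer to $A$. Apply the first inequality of \eqref{eq:I} to $X$, and use $1.1\sqrt{50}<8$ and $0.9^{-2}<5/4$.
\end{proof}

\subsection{Non-asymptotic bounds on $B$}

\begin{theorem}[Conditioning of the commutator equation]\label{thm:B}
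Let $A\in\C^{n\times n}$ be nonderogatory. For every $E\in\T_A$, the matrix
\begin{equation}\label{eq:B}
B=\frac1\pi\int_\Omega\big(HE-(v^*HEv)I\big)R\dA
\end{equation}
is well defined, solves $AB-BA=E$, and satisfies $\|B\|_F\le\sqrt6\,n\|E\|_F/g$. Moreover,
\[
\frac1{2\delta}\le K(A)\le\frac{\sqrt6\,n}{g}\le
\min\left\{\frac{20n\|A\|^{1-1/m}}{\delta^{2-1/m}},\ \frac{60\|A\|^3}{\delta^4}\right\}.
\]
\end{theorem}

\begin{proof}
Let $c=v^*HEv$, and let $\Phi=(HE-cI)R$ be the integrand, extended by zero outside $\Omega$.

\paragraph{Bound on the integrand.}
By Lemma~\ref{lem:H}(i), $(I-vv^*)H=bu^*$ with $b=(I-vv^*)Hu$, and $\|b\|^2+\|v^*H\|^2=\|H\|_F^2$. Hence
\[
(HE-cI)v=(I-vv^*)HEv=b\,(u^*Ev).
\]
Using \eqref{eq:split} and \eqref{eq:trace}, we see that the factor $1/s_1$ disappears:
\[
\Phi=-\tr(\widehat RE)\,bu^*+HE\widehat R-c\widehat R .
\]
It follows that
\[
\|\Phi\|_F\le\frac{\|E\|_F}{s_2}\Big(\sqrt{n-1}\,\big(\|b\|+\|v^*H\|\big)+\|H\|_F\Big)
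\le\sqrt{3n}\,\frac{\|H\|_F\|E\|_F}{s_2},
\]
because $\sqrt{2(n-1)}+1\le\sqrt{3n}$. Thus $\Phi$ is bounded, and Lemma~\ref{lem:I} gives
\[
\|B\|_F\le\sqrt{3n}\,\cI(A)\|E\|_F\le\sqrt6\,n\|E\|_F/g .
\]

\paragraph{The equation.}
Let $\Psi=(MG-I)ER$. Outside $\Lambda(A)$, both $M$ and $R$ are holomorphic, so
\begin{equation}\label{eq:exact}
A\Phi-\Phi A=\Phi M-M\Phi=HE-MHER=HE-\db\Psi .
\end{equation}
In particular, $\db\Psi$ is bounded. By \eqref{eq:GM}, \eqref{eq:split} and \eqref{eq:trace},
\[
\Psi=-q^2uu^*ER=q^2\tr(\widehat RE)\,uu^*-q^2uu^*E\widehat R .
\]
Hence $\Psi$ is bounded and vanishes outside $\Omega$, and \eqref{eq:green} gives $\int\db\Psi\dA=0$. Integrating \eqref{eq:exact} and using Lemma~\ref{lem:H}(ii), we get $AB-BA=E$.

\paragraph{Bounds on $K(A)$.}
We have shown that $K(A)\le\sqrt6\,n/g$. The first entry of the minimum follows from Definition~\ref{def:g} and $8\sqrt6<20$. The second follows from \eqref{eq:g}, from $n\le8\|A\|^2/\delta^2$ and from $24\sqrt6<60$.

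For the lower bound we argue as in \cite{EEK}. Let $A'$ be derogatory with $\|A-A'\|=\delta$. The map $\operatorname{ad}_{A'}$ has more than $n$ zero singular values, while $\operatorname{ad}_A$ has exactly $n$. The two maps differ by at most $2\delta$ in norm. By Weyl's inequality, $1/K(A)\le2\delta$.
\end{proof}

Two remarks are in order. First, if $A$ is diagonal with distinct entries $\lambda_i$, then $H=\diag(\chi'(|z-\lambda_i|^2))$ and $c=0$. By the mean value property, \eqref{eq:B} reduces to the formula $B(i,j)=E(i,j)/(\lambda_i-\lambda_j)$, $i\ne j$, used in \cite{HN}. Second, $K(A)$ is also the best constant in
\[
\min_{P\text{ polynomial}}\|C-P(A)\|_F\le K(A)\|AC-CA\|_F,\qquad C\in\C^{n\times n}.
\]
Theorem~\ref{thm:B} is therefore a stable version of the fact that only polynomials in $A$ commute with a nonderogatory $A$.

\subsection{Non-asymptotic bounds on eigenvectors and Jordan chains}

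\begin{corollary}\label{cor:sim}
Let $A$ be nonderogatory and let $K=K(A)\le\sqrt6\,n/g$. Assume that $K\|E\|_F<1/2$.
\begin{enumerate}
\item[(i)] If $p_{A+E}=p_A$, there is $S$ with $S(A+E)S^{-1}=A$ and $\|S-I\|_F\le2K\|E\|_F$.
\item[(ii)] If $E\in\T_A$, there is $S$ with $\|S(A+E)S^{-1}-A\|_F\le2K\|E\|_F^2$ and $\|S-I\|_F\le K\|E\|_F$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By \eqref{eq:frob}, the kernel of the map $T:X\mapsto AX-X(A+E)$ has dimension $n$. Since $T$ differs from $\operatorname{ad}_A$ by at most $\|E\|$ in norm, its nonzero singular values are at least $1/K-\|E\|\ge1/(2K)$. Let $S$ be the orthogonal projection of $I$ onto $\ker T$. Then
\[
\|S-I\|_F\le2K\|T(I)\|_F=2K\|E\|_F<1 .
\]
So $S$ is invertible, and $AS=S(A+E)$.

(ii) Write $E=AB-BA$ with $\|B\|_F\le K\|E\|_F$, and take $S=I+B$. Then $S(A+E)=AS+BE$ and $\|S^{-1}\|\le2$.
\end{proof}

In case (i), $S$ maps the eigenvectors, Jordan chains and invariant subspaces of $A+E$ to those of $A$. All of them move by a relative amount of at most $2K\|E\|_F$, however ill conditioned the Jordan basis is. This gives an explicit constant in the Lipschitz property of \cite{GR,Rod} for nonderogatory matrices.

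\subsection{Non-asymptotic bounds on perturbed eigenvalues}

For a single eigenvalue there is a simple local bound, which needs no assumption on $A$ and does not involve $B$.

\begin{theorem}[Quadratic Bauer--Fike theorem]\label{thm:BF}
Let $A\in\C^{n\times n}$ be arbitrary, $E\in\T_A$ and $z\in\Lambda(A+E)$. Then
\[
s_1(z)s_2(z)\le(n-1)\|E\|^2,
\]
and the constant $n-1$ is optimal for every $n$. Consequently,
\begin{equation}\label{eq:elsner}
\dist(z,\Lambda(A))\le(n-1)^{1/n}\,(2\|A\|+\|E\|)^{1-2/n}\,\|E\|^{2/n}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $z\notin\Lambda(A)$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $RE$ in order of decreasing modulus. One of them is $1$, so $|\mu_1|\ge1$. Their sum is zero by \eqref{eq:trace}, so $|\mu_2|\ge1/(n-1)$. Since $\mu_1\mu_2$ is an eigenvalue of the exterior square $\wedge^2(RE)$,
\[
\frac1{n-1}\le|\mu_1\mu_2|\le\|\wedge^2R\|\,\|\wedge^2E\|\le\frac{\|E\|^2}{s_1s_2}.
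\]
Inequality \eqref{eq:elsner} follows from $\dist(z,\Lambda(A))^n\le|p_A(z)|=s_1\cdots s_n$ and $s_n\le2\|A\|+\|E\|$.

For optimality, let $Ae_j=\alpha_je_{j+1}$, with indices modulo $n$, $\alpha_1=1/(n-1)$ and $\alpha_j=1$ for $j\ge2$. Let $B=\diag(b_j)$, where $b_1-b_2=-1$ and $b_j-b_{j+1}=1/(n-1)$ for $2\le j\le n$. These conditions are compatible, because the differences sum to zero. Then $Ee_j=\alpha_j(b_j-b_{j+1})e_{j+1}$, so $\|E\|=1/(n-1)$ and $(A+E)e_1=0$. At $z=0$ we have $s_1s_2=1/(n-1)=(n-1)\|E\|^2$.
\end{proof}

The passage to \eqref{eq:elsner} follows Elsner \cite{Els}, whose bound for general $E$ has exponent $1/n$. For nonderogatory $A$, the theorem places $\Lambda(A+E)$ in the pseudospectrum $\{z:s_1(z)\le(n-1)\|E\|^2/\delta\}$.

\section{Generic perturbation $E$}\label{sec:generic}

We now allow $E$ to have a component orthogonal to $\T_A$, and we study all eigenvalues together. In this section $A$ is nonderogatory. Let $\cP$ be the space of polynomials of degree less than $n$. The derivative of $X\mapsto p_X$ at $A$ is the map $L_A:\C^{n\times n}\to\cP$ given by
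\[
(L_AE)(z)=-\tr\big(\adj(zI-A)E\big)=-p_A(z)\tr(R(z)E).
\]
The next lemma shows in particular that $L_A$ is onto. Thus
\[
\|h\|_A=\min\{\|N\|_F:L_AN=h\}
\]
is a Euclidean norm on $\cP$, which can be computed by linear least squares. By \eqref{eq:trace} and a dimension count, $\ker L_A=\T_A$. Hence $\|L_AE\|_A$ is the norm of the component of $E$ orthogonal to $\T_A$. For normal $A$, we have $\|h\|_A^2=\sum_i|h(\lambda_i)/p_A'(\lambda_i)|^2$.

We compare this norm with a quantity determined by $p_A$ and the pseudospectra of $A$:
\[
\omega_A(h)=\sup_{z\notin\Lambda(A)}s_1(z)\left|\frac{h(z)}{p_A(z)}\right|
=\sup_{z\in\C}\frac{|h(z)|}{s_2(z)\cdots s_n(z)}<\infty .
\]

\begin{lemma}\label{lem:interp}
The map $L_A$ is onto, and for every $h\in\cP$,
\[
\frac{\omega_A(h)}{\sqrt n}\le\|h\|_A\le\frac{\sqrt2}\pi\int_\Omega s_1\left|\frac h{p_A}\right|\|H\|_F\dA
\le\frac{2\sqrt n\,r}{\delta}\,\omega_A(h).
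\]
\end{lemma}

\begin{proof}
Let $\rho=h/p_A$. By Lemma~\ref{lem:H}(i), $H=(Hu)u^*+va^*$ with $a^*=v^*H(I-uu^*)$, and $\|Hu\|^2+\|a\|^2=\|H\|_F^2$. On $\Omega\setminus\Lambda(A)$, define
\[
W=HM+(Mva^*-va^*M)=s_1\big((Hu)v^*+ua^*\big).
\]
Then $\|W\|_F\le\sqrt2\,s_1\|H\|_F$. So $\rho W$ is bounded, and we can set $N=\frac1\pi\int_\Omega\rho W\dA$. We claim that $L_A(-N)=h$.

Let $\mathbb D$ be the disc $|z|\le3\|A\|$ and fix $\zeta\notin\mathbb D$. For $z\in\mathbb D$ put
\[
\theta(z)=\tr\big(R(\zeta)(I-G(z)M(z))\big)-\frac1{\zeta-z}=q^2v^*R(\zeta)v-\frac1{\zeta-z}.
\]
This function is $C^1$. Since $R(\zeta)$ commutes with $M$,
\[
\db\theta=-\tr(R(\zeta)HM)=-\tr(R(\zeta)W)\qquad\text{on }\Omega\setminus\Lambda(A),
\]
and $\db\theta=0$ outside $\Omega$. From $(\zeta I-A)v=(\zeta-z)v+s_1u$ we get
\[
v^*R(\zeta)v=\frac{1-s_1v^*R(\zeta)u}{\zeta-z}.
\]
As $1-q^2=\mathcal O(s_1^2)$, it follows that $\theta=\mathcal O(s_1)$ near $\Lambda(A)$. Therefore $\rho\theta$ and $\db(\rho\theta)=\rho\,\db\theta$ are bounded on $\mathbb D\setminus\Lambda(A)$. By \eqref{eq:green},
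\[
\tr(R(\zeta)N)=-\frac1\pi\int_{\mathbb D}\db(\rho\theta)\dA
=\frac1{2\pi i}\oint_{\partial\mathbb D}\frac{\rho(z)}{\zeta-z}\,dz=\rho(\zeta).
\]
The last step is Cauchy's formula for the exterior of $\mathbb D$, where $\rho$ is holomorphic and vanishes at infinity. This proves the claim, and with it the surjectivity of $L_A$ and the middle inequality.

The last inequality follows from Cauchy--Schwarz, Lemma~\ref{lem:H}(iii) and $\area(\Omega)\le\pi r^2$. For the first, note that $L_AN'=h$ implies $|\rho|=|\tr(RN')|\le\sqrt n\,\|N'\|_F/s_1$.
\end{proof}

\begin{theorem}[First order theory for the whole spectrum]\label{thm:lin}
Let $A\in\C^{n\times n}$ be nonderogatory and let
\[
\Gamma=\frac{3n^{3/2}}g\le\frac{24n^{3/2}\|A\|^{1-1/m}}{\delta^{2-1/m}} .
\]
Every $E\in\C^{n\times n}$ with $\|E\|_F\le1/\Gamma$ satisfies
\begin{equation}\label{eq:lin}
\|p_{A+E}-p_A-L_AE\|_A\le\Gamma\|E\|_F^2 .
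\end{equation}
Moreover, with $\mathcal E(t)=\{p_A+h:h\in\cP,\ \|h\|_A\le t\}$, we have for $0<\varepsilon\le1/\Gamma$
\begin{equation}\label{eq:ell}
\mathcal E(\varepsilon-\Gamma\varepsilon^2)\subseteq\{p_{A+E}:\|E\|_F\le\varepsilon\}\subseteq\mathcal E(\varepsilon+\Gamma\varepsilon^2).
\end{equation}
\end{theorem}

\begin{proof}
We bound the second derivative of the characteristic polynomial and then integrate.

\paragraph{Second derivative.}
Let $\|X-A\|_F\le1/\Gamma$. By \eqref{eq:g}, $1/\Gamma\le\delta/10$, so Lemma~\ref{lem:I} applies to $X$. In this step, $R$, $s_j$, $u_j$ and $v_j$ refer to $X$. Let $h\in\cP$ be the second derivative of the characteristic polynomial at $X$ in the directions $E$ and $E'$. Put $e_{jk}=u_j^*Ev_k$ and $e'_{jk}=u_j^*E'v_k$. Then
\[
\frac h{p_X}=\tr(RE)\tr(RE')-\tr(RERE')=\sum_{j\ne k}\frac{e_{jj}e'_{kk}-e_{jk}e'_{kj}}{s_js_k},
\]
since the terms with $j=k$ cancel. Each remaining denominator is at least $s_1s_2$. The matrix with zero diagonal and all other entries equal to $1$ has norm $n-1$, so Cauchy--Schwarz gives
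\[
s_1\left|\frac h{p_X}\right|\le\frac{(n-1)\|E\|_F\|E'\|_F}{s_2}.
\]
By Lemma~\ref{lem:interp} at $X$ and Lemma~\ref{lem:I},
\begin{equation}\label{eq:hess}
\|h\|_X\le\sqrt2\,(n-1)\,\cI(X)\|E\|_F\|E'\|_F\le\Gamma\|E\|_F\|E'\|_F .
\end{equation}

\paragraph{Remainder.}
Let $\xi$ be a linear functional on $\cP$ of norm $1$ with respect to $\|\cdot\|_A$, and set $\varphi(X)=\xi(p_X-p_A)$. The norm of $D\varphi(X)=\xi\circ L_X$ with respect to $\|\cdot\|_F$ equals the norm of $\xi$ with respect to $\|\cdot\|_X$. Thus $\|D\varphi(A)\|=1$, and \eqref{eq:hess} gives
\[
|D^2\varphi(X)(E,E')|\le\Gamma\|D\varphi(X)\|\,\|E\|_F\|E'\|_F,\qquad\|X-A\|_F\le1/\Gamma .
\]
If $\|E\|_F\le1/\Gamma$, Gronwall's inequality yields $\|D\varphi(A+tE)\|\le e^t$ for $t\in[0,1]$. By Taylor's formula,
\[
|\xi(p_{A+E}-p_A-L_AE)|\le\Gamma\|E\|_F^2\int_0^1(1-t)e^t\,dt=(e-2)\Gamma\|E\|_F^2 .
\]
Taking the supremum over $\xi$ proves \eqref{eq:lin}.

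\paragraph{Inclusions.}
The right inclusion in \eqref{eq:ell} follows from \eqref{eq:lin} and $\|L_AE\|_A\le\|E\|_F$. For the left one, let $\|h\|_A\le\varepsilon-\Gamma\varepsilon^2$, and let $L_A^\dagger$ be the right inverse of $L_A$ that selects the solution of minimal norm. By \eqref{eq:lin}, the continuous map
\[
E\longmapsto L_A^\dagger\big(h-(p_{A+E}-p_A-L_AE)\big)
\]
sends the ball $\|E\|_F\le\varepsilon$ into itself. By Brouwer's theorem it has a fixed point $E$. Applying $L_A$ to the fixed point equation gives $p_{A+E}=p_A+h$.
\end{proof}

By definition, a pseudospectrum describes where one eigenvalue can be moved. The next result shows that, locally, the pseudospectra together with $p_A$ also determine the cost of moving all eigenvalues to prescribed positions, up to a factor of $8nr/\delta$.

\begin{corollary}[Backward error of a spectrum]\label{cor:be}
Let $A$ be nonderogatory and let $\tilde p$ be monic of degree $n$. Put
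\[
\beta=\min\{\|E\|_F:p_{A+E}=\tilde p\},\qquad\tau=\|\tilde p-p_A\|_A .
\]
If $\min\{\beta,\tau\}\le1/(5\Gamma)$, then $|\beta-\tau|\le4\Gamma\tau^2$ and
\[
\frac{\omega_A(\tilde p-p_A)}{2\sqrt n}\le\beta\le\frac{4\sqrt n\,r}{\delta}\,\omega_A(\tilde p-p_A).
\]
\end{corollary}

\begin{proof}
If $\beta\le1/(5\Gamma)$, then $\tau\le\beta+\Gamma\beta^2\le1/(4\Gamma)$ by \eqref{eq:ell}. So $\tau\le1/(4\Gamma)$ in either case, and we may assume that $\tau>0$. The number $\varepsilon=\tau+4\Gamma\tau^2\le2\tau$ satisfies $\varepsilon-\Gamma\varepsilon^2\ge\tau$. The left inclusion in \eqref{eq:ell} gives $\beta\le\varepsilon\le2\tau$. The right inclusion then gives
\[
\tau\le\beta+\Gamma\beta^2\le\min\{\beta+4\Gamma\tau^2,\ 2\beta\}.
\]
This proves the first claim. The second follows from $\tau/2\le\beta\le2\tau$ and Lemma~\ref{lem:interp}.
\end{proof}

\section{Jordan blocks}\label{sec:jordan}

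\subsection{A single block}

The following estimate covers weighted Jordan blocks, which we also need in Section~\ref{sec:derog}.

\begin{lemma}\label{lem:shift}
Let $A\in\C^{k\times k}$ have superdiagonal entries $\alpha_1\ge\dots\ge\alpha_{k-1}\ge t>0$ and all other entries equal to zero. Then $\delta(A)\ge t/k$.
\end{lemma}

\begin{proof}
Fix $z\in\C$, take $x\in\C^k$ with $x_1=0$, and let $y=(zI-A)x$. Thus $y_i=zx_i-\alpha_ix_{i+1}$ for $i<k$, and $y_k=zx_k$. Let $j$ be the first index with $\alpha_j<|z|$, and put $j=k$ if there is none.

For $i<j$ we have $|x_{i+1}|\le|x_i|+|y_i|/t$. If $j<k$, then $|z|>t$, so $|x_k|\le|y_k|/t$ and $|x_i|\le|x_{i+1}|+|y_i|/t$ for $j\le i<k$. In all cases every entry of $x$ has modulus at most $\|y\|_1/t$, and hence $\|x\|\le k\|y\|/t$. This holds on a hyperplane, so $s_2(z)\ge t/k$ by the min-max principle.
\end{proof}

In particular, the nilpotent Jordan block of size $n$ has $\delta\ge1/n$ and $g\ge1/(3n^2)$. Theorem~\ref{thm:lin} applies to it whenever $\|E\|_F\le1/(9n^{7/2})$.

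\subsection{Two blocks and optimality of the exponent}

Pairs of shifted Jordan blocks are standard examples of small separation; compare \cite{Var}. They also show that our exponent cannot be improved.

\begin{theorem}[Optimality of the exponent]\label{thm:sharp}
Let $n\ge4$, $m=\lfloor n/2\rfloor$ and $0<t\le1/4$. Let $J$ be the nilpotent Jordan block of size $m$, and let $A_t=J\oplus(J+tI)$, with an additional $1\times1$ block equal to $1$ if $n$ is odd. Then $1\le\|A_t\|\le5/4$ and
\[
\delta(A_t)\ge\tfrac12(t/2)^m,\qquad K(A_t)\ge t^{1-2m}.
\]
Moreover, there is $E\in\T_{A_t}$ with $\|E\|_F=\sqrt2$ such that, for all $\varepsilon>0$,
\[
\|p_{A_t+\varepsilon E}-p_{A_t}\|_{A_t}\ge\varepsilon^2t^{1-2m}/\sqrt m .
\]
Consequently, for $0\le\gamma<2-1/m$, no bound of the form $C_n\|A\|^{\gamma-1}\delta^{-\gamma}$ holds for all nonderogatory $A$, either for $K(A)$ or for the constant in \eqref{eq:lin}.
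\end{theorem}

\begin{proof}
Let $d=\frac12(t/2)^m$. If $|\zeta|\ge t/2$, then $\|(\zeta I-J)^{-1}\|\le\sum_{j=1}^m|\zeta|^{-j}\le1/d$. For $|z|>1/2$ this applies to both Jordan blocks of $zI-A_t$, so only the $1\times1$ block can contribute a singular value below $d$. For $|z|\le1/2$ it applies to at least one of them. The other has at most one singular value below $1/4$, since it differs from $-J$ by at most $3/4$, and the $1\times1$ block has modulus at least $1/2$. Hence $s_2(z)\ge d$ for all $z$.

The diagonal blocks of $A_t$ have disjoint spectra, so every block off-diagonal matrix is tangent. Take the perturbation whose only nonzero block is $e_me_1^*$, in position $(1,2)$. The $(1,2)$ block of any corresponding $B$ is
\[
X=-\sum_{j\ge0}t^{-j-1}\operatorname{ad}_J^j(e_me_1^*).
\]
Only $j=2m-2$ contributes to the $(1,m)$ entry, so $|X(1,m)|=\binom{2m-2}{m-1}t^{1-2m}$. This proves the bound on $K(A_t)$.

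Now let $E$ have the block $e_me_1^*$ in both positions $(1,2)$ and $(2,1)$. Since $e_1^*(\zeta I-J)^{-1}e_m=\zeta^{-m}$, a Schur complement gives
\[
\frac{p_{A_t+\varepsilon E}(z)}{p_{A_t}(z)}=1-\frac{\varepsilon^2}{z^m(z-t)^m}.
\]
If $L_{A_t}N=p_{A_t+\varepsilon E}-p_{A_t}$, then $\tr(R(z)N)=\varepsilon^2z^{-m}(z-t)^{-m}$. Taking residues at $0$, we find that the leading $m\times m$ block $N_{11}$ satisfies $|\tr N_{11}|=\varepsilon^2\binom{2m-2}{m-1}t^{1-2m}$. Therefore $\|N\|_F\ge\varepsilon^2t^{1-2m}/\sqrt m$.

Finally, $L_{A_t}E=0$. A bound with exponent $\gamma$ for either constant would thus imply $t^{1-2m}=\mathcal O(t^{-m\gamma})$ as $t\to0$, and so $\gamma\ge2-1/m$.
\end{proof}

\section{Derogatory matrices}\label{sec:derog}

For any nonscalar $A$, the natural extension of $\delta$ is
\[
\delta_*(A)=\min\{\|A-A'\|:\dim\T_{A'}<\dim\T_A\}.
\]
It equals $\delta(A)$ when $A$ is nonderogatory. The bound $K(A)\ge1/(2\delta_*(A))$ always holds, by the argument in Theorem~\ref{thm:B}. One might expect the upper bound to extend as well. It fails already for two Jordan blocks of equal size with the same eigenvalue.

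\begin{theorem}[Failure for derogatory matrices]\label{thm:derog}
Let $\nu\ge1$ be an integer, $n=4\nu+2$ and $0<t<1$. There is a nilpotent $A\in\R^{n\times n}$, with two Jordan blocks of size $n/2$, such that
\[
\|A\|=1,\qquad\delta_*(A)\ge\frac{2t}n,\qquad K(A)\ge t^{-\nu}.
\]
In particular, $t=1/2$ gives $\delta_*(A)\ge1/n$ and $K(A)\ge2^{(n-2)/4}$.
\end{theorem}

\begin{proof}
Let $k=2\nu+1$ and $A=A_1\oplus A_2$. Here $A_1$ and $A_2$ are $k\times k$ matrices whose only nonzero entries lie on the superdiagonal and are, respectively,
\[
(\alpha_i)=(\underbrace{1,\dots,1}_{\nu},\underbrace{t,\dots,t}_{\nu}),\qquad
(\alpha'_i)=(\underbrace{t,\dots,t}_{\nu},\underbrace{1,\dots,1}_{\nu}).
\]
Each is similar to a single Jordan block, so $\dim\ker\operatorname{ad}_A=4k=2n$ by \eqref{eq:frob}.

\paragraph{Distance.}
By \eqref{eq:frob}, a matrix $A'$ with $\dim\ker\operatorname{ad}_{A'}>2n$ has an eigenvalue of geometric multiplicity at least $3$. Hence
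\[
\delta_*(A)\ge\min_zs_3(z)\ge\min\{\delta(A_1),\delta(A_2)\}.
\]
Reversing the order of the basis turns $A_1^T$ into $A_2$, so $\delta(A_2)=\delta(A_1)$. By Lemma~\ref{lem:shift}, this number is at least $t/k=2t/n$.

\paragraph{Conditioning.}
If $A_1Z=ZA_2$, the superdiagonal entries of this equation give $\alpha_iZ(i+1,i+1)=\alpha_i'Z(i,i)$. So the diagonal of $Z$ is a multiple of
\[
(1,t,\dots,t^{\nu-1},t^\nu,t^{\nu-1},\dots,t,1).
\]
The matrix
\[
Y=\diag(-1,-t,\dots,-t^{\nu-1},0,t^{\nu-1},\dots,t,1)
\]
is therefore orthogonal to every such $Z$. Consequently,
\[
C=\begin{bmatrix}0&Y\\0&0\end{bmatrix}
\]
is orthogonal to $\ker\operatorname{ad}_A$. The matrix $A_1Y-YA_2$ has only two nonzero entries, in positions $(\nu,\nu+1)$ and $(\nu+1,\nu+2)$, and both equal $t^\nu$. We conclude that
\[
\sqrt2\le\|C\|_F\le K(A)\|AC-CA\|_F=\sqrt2\,t^\nu K(A).\qedhere
\]
\end{proof}

Defectiveness is not the cause of this failure. Add $\varepsilon D$ to both blocks, where $D$ is diagonal with distinct entries. The resulting matrix is diagonalizable, with all eigenvalues double, and the kernel of its commutator map still has dimension $2n$. As $\varepsilon\to0$, both $K$ and $\min_zs_3(z)$ converge to their values at $A$.

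\section{Conclusion}

For a nonderogatory matrix, the distance $\delta$ to the derogatory matrices controls the size of $B$ in $E=AB-BA$, the motion of Jordan chains under small isospectral perturbations, and the accuracy of first order theory for the whole spectrum. The worst-case dependence of $K(A)$ and of the linearization error on this distance is $\delta^{-2+1/\lfloor n/2\rfloor}$ for every $n\ge4$. The quadratic Bauer--Fike theorem for tangent perturbations holds for all matrices, whereas the polynomial bound on $B$ does not extend to derogatory ones. We have not determined the optimal powers of $n$ in Theorems~\ref{thm:B} and~\ref{thm:lin}. The best exponent of $1/\delta$ in a dimension-free bound for $K(A)$ also remains open; our results place it between $2$ and $4$.

\end{document}
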